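# Prediction with Canonical Generalized Linear Models at a Nearly Parametric Rate without Knowing their Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonical generalized linear model (GLM) with a scalar response is specified by a vector in $\mathbb R^d$ and a base measure, which determines the link function. We show that when both are unknown, minimizing one convex cost estimates the conditional distribution function from $N$ samples with mean squared error $O(d\log N/N)$. The same bound holds for the regression function when responses lie in $[0,1]$. The constant is universal: nothing is assumed about the base measure, the covariate distribution or the size of the parameter. Logistic regression already forces an error of order $d/N$, so in the worst case an unknown link costs at most a logarithmic factor. The cost has no tuning parameters and can be minimized to the required accuracy in randomized polynomial time. We also bound the error of joint maximum likelihood, and show that it can be inconsistent in this generality.

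## 1 Introduction

Fitting a GLM begins with a choice of link function that the data seldom justify. Acharyya and Ghosh [1] asked whether convex optimization can remove this choice for canonical GLMs. They expected methods that know the link to keep an advantage, and they restricted the set of links to control overfitting. They also suggested, without pursuing it, that the analytic structure of a canonical link should improve prediction. We determine the worst-case value of knowing the link, up to one logarithm.

The model is as follows. Given $\boldsymbol x\in\mathbb R^d$, a real response has the law

$$P_\theta(dy)=e^{\theta y-\psi(\theta)}\,\nu(dy),\qquad \theta=\langle\boldsymbol u,\boldsymbol x\rangle, \tag{1}$$

where the vector $\boldsymbol u$ and the measure $\nu$ are unknown. As in [1], we call the mean function $g=\psi'$ the link.

A simple example suggests that $g$ should be expensive to learn. Take any scores $\theta_1<\dots<\theta_N$ and any targets $0<\mu_1<\dots<\mu_N<1$. Choose a strictly convex $\phi$ with $\phi'(\mu_i)=\theta_i$, put $\nu=\sum_i e^{-\lambda\phi(\mu_i)}\delta_{\mu_i}$, and multiply $\boldsymbol u$ by $\lambda$. As $\lambda\to\infty$ the means tend to the $\mu_i$. Canonical links therefore approximate every monotone profile, and the minimax squared error of monotone regression is of order $N^{-2/3}$.

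We prove that the rate in model (1) is nevertheless almost $1/N$. For responses in $[0,1]$, every $\nu$, every $\boldsymbol u$ and every covariate distribution, our predictor $\hat g$ satisfies

$$\mathbb E_{\boldsymbol x}\big(\hat g(\boldsymbol x)-g(\langle\boldsymbol u,\boldsymbol x\rangle)\big)^2\le C\,\frac{d\log(eN)+\log(1/\delta)}{N}$$

with probability $1-\delta$. The same bound holds for the conditional distribution function, simultaneously at all thresholds and without any bound on the responses (Theorem 4).

Both facts follow from our main result, Theorem 3. For any fixed division of the response axis into $k\le N$ intervals, the fitted interval probabilities have expected total Kullback–Leibler error at most $21(d+k)\log(eN)$. One fit thus behaves, at each resolution $k$, like a fit with $d+k$ parameters.

The estimator comes from the classical conditional likelihood of the ranks [13], which was designed to eliminate $\nu$. It also estimates the link because of a new information inequality: the sorted responses carry only $O(\log N)$ nats about which observations exceed a given threshold (Theorem 2).

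Three qualifications apply. First, we use the exponential form (1), which is stronger than a monotone conditional mean. Corollary 2 quantifies departures from it. Second, our guarantees concern prediction, since an arbitrary design need not identify $\boldsymbol u$. Third, the polynomial time algorithm approximates permanents and is not meant to be fast in practice. Section 7 treats a practical relaxation.

## 2 Background

**Notation:** Throughout, $N\ge2$, $d\ge1$, and $C$ denotes universal constants. We write $H$ for entropy, $\mathrm{KL}$ for Kullback–Leibler divergence and $\operatorname{per}$ for the permanent. A lower star marks an optimum. The covariates $\boldsymbol x_1,\dots,\boldsymbol x_N$ are fixed, except in Lemma 3 and Theorem 4.

**Exponential family:** In (1), $\nu$ is any nonzero Borel measure on $\mathbb R$ for which $\psi(\theta)=\log\int e^{\theta y}d\nu$ is finite at the scores that occur. The responses $y_i$ are independent with laws $P_i=P_{\theta_i}$, where $\theta_i=\langle\boldsymbol u,\boldsymbol x_i\rangle$. An intercept and a common dispersion are absorbed into $\nu$ and $\boldsymbol u$. The laws $P_\theta$ are stochastically nondecreasing in $\theta$.

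**Ranks:** To break ties, attach an independent uniform variable to each response and order the pairs lexicographically. We suppress these variables in the notation. An *interval* may be any interval of this refined order, which includes the ordinary intervals. Let $\boldsymbol v=(v_1,\dots,v_N)$ be the sorted sample and $\pi_0$ the rank permutation, so that $y_i=v_{\pi_0(i)}$. Define a law on permutations by

$$M_{\boldsymbol w}(\pi)\propto\exp\Big(\sum_i\langle\boldsymbol w,\boldsymbol x_i\rangle v_{\pi(i)}\Big).$$

The factors involving $\nu$ and $\psi$ do not depend on the permutation. Hence, given $\boldsymbol v$, the law of $\pi_0$ is $M_{\boldsymbol u}$.

**Change of measure:** We use Pinsker's inequality and the Donsker–Varadhan inequality

$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f. \tag{2}$$

## 3 Formulation

Put $\boldsymbol\Delta_\pi=\sum_i(v_{\pi(i)}-y_i)\boldsymbol x_i$. Our cost is the convex function

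$$\ell(\boldsymbol w)=\log\sum_\pi e^{\langle\boldsymbol w,\boldsymbol\Delta_\pi\rangle}=-\log M_{\boldsymbol w}(\pi_0),\qquad \ell_*=\inf_{\boldsymbol w}\ell(\boldsymbol w). \tag{3}$$

To relate it to [1], define the assignment gap

$$\gamma_{\boldsymbol w}(\pi)=\max_\sigma\sum_i\langle\boldsymbol w,\boldsymbol x_i\rangle\,(v_{\sigma(i)}-v_{\pi(i)}).$$

The loss in [1] is $\sum_i[\phi(y_i)+\phi^*(\langle\boldsymbol w,\boldsymbol x_i\rangle)-y_i\langle\boldsymbol w,\boldsymbol x_i\rangle]$, where $\phi^*$ is the Legendre conjugate. By duality for the assignment problem, its infimum over all convex $\phi$ is $\gamma_{\boldsymbol w}(\pi_0)=\max_\pi\langle\boldsymbol w,\boldsymbol\Delta_\pi\rangle$. Cost (3) replaces this maximum by a soft maximum.

### 3.1 The Fitted Distributions

A law $M$ on permutations gives each observation a fitted distribution

$$P_i^M=\sum_aM\{\pi(i)=a\}\,\delta_{v_a}.$$

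The infimum in (3) need not be attained, so we define the fit through the dual. Call $M$ *balanced* if $\mathbb E_M\boldsymbol\Delta_\pi=0$. The point mass at $\pi_0$ is balanced. Let $M_*$ be the unique balanced law of maximum entropy.

**Lemma 1.** *If $M$ is balanced, then $\mathrm{KL}(M\|M_{\boldsymbol w})=\ell(\boldsymbol w)-H(M)$ for every $\boldsymbol w$. Moreover, $H(M_*)=\ell_*$.*

*Proof.* The first claim follows from $\log M_{\boldsymbol w}(\pi)=\langle\boldsymbol w,\boldsymbol\Delta_\pi\rangle-\ell(\boldsymbol w)$. For the second, write $\ell(\boldsymbol w)=\max_M[H(M)+\langle\boldsymbol w,\mathbb E_M\boldsymbol\Delta_\pi\rangle]$. The simplex is compact, so the minimax theorem lets us take the infimum over $\boldsymbol w$ first. That infimum is $H(M)$ for balanced $M$ and $-\infty$ otherwise. □

In particular, $M_{\boldsymbol w}\to M_*$ along every minimizing sequence.

### 3.2 Complexity of the Cost

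There are $N!$ permutations and no bound on $\boldsymbol w$. Still, the family $\{M_{\boldsymbol w}\}$ is controlled by polynomially many linear forms.

Fix an integer $m\ge1$. Call two vectors *$m$-equivalent* if each of the affine functions

$$\langle\boldsymbol w,\boldsymbol x_i-\boldsymbol x_j\rangle,\qquad \langle\boldsymbol w,\boldsymbol x_i-\boldsymbol x_j\rangle(v_b-v_a)-\frac{s}{mN} \tag{4}$$

has the same sign at both. Here $i<j$, $a<b$, and $s$ runs over the integers with $|s|\le m^2N^3$. Put $Z(\boldsymbol w)=\sum_\pi e^{-\gamma_{\boldsymbol w}(\pi)}\ge1$, so that $M_{\boldsymbol w}=e^{-\gamma_{\boldsymbol w}}/Z(\boldsymbol w)$.

**Lemma 2.** *Let $\boldsymbol w,\boldsymbol w'$ be $m$-equivalent. For each $\pi$, either $|\gamma_{\boldsymbol w}(\pi)-\gamma_{\boldsymbol w'}(\pi)|\le1/m$ or both gaps exceed $mN^2$. Also, $Z(\boldsymbol w')\le e^{2/m}Z(\boldsymbol w)$.*

*Proof.* One ordering of the indices sorts the scores of both vectors. Transform $\pi$ into the corresponding sorted assignment by repeatedly swapping the largest misplaced rank into place. This takes fewer than $N$ swaps. Each raises the assignment value by a nonnegative term $\langle\boldsymbol w,\boldsymbol x_i-\boldsymbol x_j\rangle(v_b-v_a)$, and these terms sum to $\gamma_{\boldsymbol w}(\pi)$.

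The same swaps work for $\boldsymbol w'$. By (4), corresponding terms either differ by at most $1/(mN)$ or both exceed $mN^2$. This proves the first claim. Since $N!\,e^{-mN^2}\le1/m$, it gives $Z(\boldsymbol w')\le e^{1/m}Z(\boldsymbol w)+1/m\le e^{2/m}Z(\boldsymbol w)$. □

**Corollary 1.** *Under (1), $\mathbb E\,e^{\ell(\boldsymbol u)-\ell_*}\le(eN)^{7d}$.*

*Proof.* Given $\boldsymbol v$, the expectation equals $\sum_\pi\sup_{\boldsymbol w}M_{\boldsymbol w}(\pi)$. If the supremum is restricted to the $1$-equivalence class of a vector $\boldsymbol w$, Lemma 2 bounds this sum by

$$\frac{eZ(\boldsymbol w)+1}{e^{-2}Z(\boldsymbol w)}\le e^4.$$

Any $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign patterns. Here $n=\binom N2+\binom N2^2(2N^3+1)$, so $2n+1\le N^7$. □

## 4 Optimization

Jerrum, Sinclair and Vigoda [10] give a fully polynomial randomized approximation scheme for the permanent of any nonnegative rational matrix. By self-reducibility, it also samples the associated law on permutations to within any inverse polynomial total variation distance.

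The remaining obstacle is scale. A good $\boldsymbol w$ may be exponentially large, so gradients with inverse polynomial additive error are not obviously useful. We show that sampled gradients give valid cutting planes at every scale.

**Theorem 1.** *For rational data and $\eta,\delta\in(0,1)$, a randomized algorithm returns $\hat{\boldsymbol w}$ with $\ell(\hat{\boldsymbol w})\le\ell_*+\eta$ with probability at least $1-\delta$. Its running time is polynomial in the input length, $1/\eta$ and $1/\delta$.*

*Proof.* Rescale the rows and columns of $(e^{\langle\boldsymbol w,\boldsymbol x_i\rangle v_a})_{i,a}$ using optimal dual variables of the assignment problem. All entries are then at most one, and some perfect matching consists of ones. Rounding the entries to polynomially many bits therefore has an exponentially small effect on the permanent and on $M_{\boldsymbol w}$. So we can estimate $\ell(\boldsymbol w)$ and sample from $M_{\boldsymbol w}$ to inverse polynomial accuracy.

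Suppose $\ell(\boldsymbol w)\le\ell(0)=\log N!$. Since $\ell(\boldsymbol w)=\gamma_{\boldsymbol w}(\pi_0)+\log Z(\boldsymbol w)$, Lemma 2 gives $\ell(\boldsymbol w')\le\ell(\boldsymbol w)+3/m$ for every $m$-equivalent $\boldsymbol w'$. Each class is defined by linear constraints of polynomial encoding length, so it contains a rational point of polynomial length [6]. Taking $m$ of order $1/\eta$, we find such a point with cost at most $\ell_*+\eta/8$.

The Lipschitz constant of $\ell$ is at most $\max_\pi\|\boldsymbol\Delta_\pi\|$. Hence, for a polynomially bounded $B$, the ball of radius $2^B$ contains a cross-polytope $K$ of radius $2^{-B}$ on which $\ell\le\ell_*+\eta/4$.

Run the ellipsoid method from this ball for $T$ steps. At a center $\boldsymbol w$, draw $n$ permutations from $M_{\boldsymbol w}$ and let $\boldsymbol s$ be the sum of their vectors $\boldsymbol\Delta_\pi$. Keep the halfspace $\{\boldsymbol w':\langle\boldsymbol w'-\boldsymbol w,\boldsymbol s\rangle\le0\}$, and stop if $\boldsymbol s=0$. If $\ell(\boldsymbol w)>\ell_*+\eta/2$ and $\boldsymbol w'$ is a vertex of $K$, then

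$$\Pr\{\langle\boldsymbol w'-\boldsymbol w,\boldsymbol s\rangle\ge0\}\le\mathbb E\,e^{\langle\boldsymbol w'-\boldsymbol w,\boldsymbol s\rangle}=e^{n(\ell(\boldsymbol w')-\ell(\boldsymbol w))}\le e^{-n\eta/4}.$$

Take $n$ of order $\eta^{-1}\log(dT/\delta)$ and a sampling error that is a small multiple of $\delta/(nT)$. With probability $1-\delta/2$, every cut at such a center is nonzero and retains $K$. The volume bound for the ellipsoid method [6] then shows that, for a polynomial $T$, some center has cost at most $\ell_*+\eta/2$. Estimate the cost of every center to within $\eta/4$ and return the best. □

## 5 Prediction

Write $\hat P_i$ for the fitted distributions of $M_{\hat{\boldsymbol w}}$. Their weights are ratios of permanents, so they can be approximated to relative accuracy $1/N$ in polynomial time.

If $\langle\hat{\boldsymbol w},\boldsymbol x_i\rangle\le\langle\hat{\boldsymbol w},\boldsymbol x_j\rangle$, then $\hat P_j$ stochastically dominates $\hat P_i$. To see this, pair permutations that differ by exchanging the ranks of $i$ and $j$. In each pair, the one that gives $j$ the larger rank has at least as much weight.

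For a new $\boldsymbol x$, find the nearest training scores weakly below and weakly above $\langle\hat{\boldsymbol w},\boldsymbol x\rangle$. Let $\hat P_{\boldsymbol x}$ be the average of their fitted distributions, using just one of them outside the range of the training scores. This is the interval averaging of [1], applied to distributions. The law $\hat P_{\boldsymbol x}$ is stochastically nondecreasing in $\langle\hat{\boldsymbol w},\boldsymbol x\rangle$ and equals $\hat P_i$ at $\boldsymbol x_i$. Its mean is $\hat g(\boldsymbol x)$.

The next lemma shows that interpolation introduces no nonparametric term.

**Lemma 3.** *Let $\boldsymbol x,\boldsymbol x_1,\dots,\boldsymbol x_N$ be i.i.d. With probability at least $1-\delta$, all pairs $f,f':\mathbb R^d\to[0,1]$ of monotone functions of linear forms satisfy*

$$\mathbb E_{\boldsymbol x}(f-f')^2\le\frac2N\sum_i(f-f')^2(\boldsymbol x_i)+C\,\frac{d\log(eN)+\log(1/\delta)}N.$$

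*Proof.* We have

$$(f-f')_+^2=2\iint_{0<a<b<1}\mathbf 1\{f'\le a,\ f>b\}\,da\,db.$$

Each set in the integrand is an intersection of two, possibly trivial, halfspaces. Such sets induce at most $\Gamma=(2N+1)^{2d+2}$ subsets of $2N$ points. Vapnik's relative deviation inequality [3] states that, except with probability $4\Gamma e^{-N\epsilon^2/4}$, their true and empirical measures all satisfy $p-\hat p\le\epsilon\sqrt p$. This implies $p\le2\hat p+\epsilon^2$. Integrate over $a,b$ and repeat with $f$ and $f'$ exchanged. □

## 6 Performance Guarantees

Corollary 1 says that $M_*$ is close to the conditional law of the data given $\boldsymbol v$. We need to compare it with the unconditional law, so we must bound the effect of conditioning.

### 6.1 What the Sorted Sample Reveals

For a finitely valued random variable $c$ and any random variable $\zeta$, define

$$J(c;\zeta)=\mathbb E\sqrt{\frac{\Pr(c\mid\zeta)}{\Pr(c)}}=\mathbb E_\zeta\sum_c\frac{\Pr(c\mid\zeta)^{3/2}}{\Pr(c)^{1/2}}.$$

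By Jensen's inequality, the mutual information is at most $2\log J$. Also by Jensen's inequality, $J(c;\zeta')\le J(c;\zeta)$ whenever $c\to\zeta\to\zeta'$ is a Markov chain.

We need a determinant bound for nested distributions. Its usefulness comes from a telescoping product.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_m$ and $b_1,\dots,b_m$ be positive, and let $A_l=\sum_{s\le l}\alpha_s$. With vector operations taken entrywise, define*

$$q_l(s)=\frac{\alpha_s}{A_l}\mathbf 1\{s\le l\},\qquad q=\sum_lb_lq_l,\qquad G=\sum_lb_l\frac{q_l}{\sqrt q}\Big(\frac{q_l}{\sqrt q}\Big)^{\!\top}.$$

*Then $0\preceq G\preceq I$, and $\det(I-zG)\ge(1-z)z^{m-1}A_1/A_m$ for $0<z<1$.*

*Proof.* Write a vector as $h=f\sqrt q$. Let $\bar f_l$ and $V_l$ be the mean and variance of $f$ under $q_l$. Then $h^\top(I-G)h=\sum_lb_lV_l\ge0$. The update formula for a weighted variance gives

$$A_lV_l=\sum_{s=2}^l\alpha_s\frac{A_{s-1}}{A_s}(f_s-\bar f_{s-1})^2.$$

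Now use $q(s)=\alpha_s\sum_{l\ge s}b_l/A_l$ and $I-zG=(1-z)I+z(I-G)$ to obtain

$$h^\top(I-zG)h\ \ge\ (1-z)\,q(1)f_1^2+z\sum_{s=2}^mq(s)\frac{A_{s-1}}{A_s}(f_s-\bar f_{s-1})^2.$$

The map $f\mapsto(f_1,f_2-\bar f_1,\dots,f_m-\bar f_{m-1})$ is triangular with unit diagonal. Compare the determinants of the two quadratic forms in $f$. The factor $\prod_sq(s)$ cancels, and $\prod_{s\ge2}A_{s-1}/A_s=A_1/A_m$. □

**Theorem 2.** *Assume (1). Fix a partition of the response axis into intervals $I_1<\dots<I_k$ with $k\le N$, and let $c_i$ be the index of the interval containing $y_i$. Then $\boldsymbol c=(c_1,\dots,c_N)$ satisfies $J(\boldsymbol c;\boldsymbol v)\le(eN)^{9k}$.*

*Proof.* **Removing rare outcomes.** Let $\epsilon=(kN)^{-2}$, and call $I_j$ *likely for $i$* if $P_i(I_j)\ge\epsilon$. Every $i$ has a likely interval. Put $r_i=0$ if $y_i$ falls in a likely interval, and $r_i=c_i$ otherwise.

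Let $J_{\boldsymbol r}$ denote $J$ under the law conditioned on $\boldsymbol r$. Since $\boldsymbol r$ is a function of $\boldsymbol c$,

$$J(\boldsymbol c;\boldsymbol v)\le J(\boldsymbol c;(\boldsymbol r,\boldsymbol v))=\sum_{\boldsymbol r}\sqrt{\Pr(\boldsymbol r)}\,J_{\boldsymbol r}(\boldsymbol c;\boldsymbol v)\le e\max_{\boldsymbol r}J_{\boldsymbol r}(\boldsymbol c;\boldsymbol v). \tag{5}$$

The last step uses $\sum_{\boldsymbol r}\sqrt{\Pr(\boldsymbol r)}\le(1+k\sqrt\epsilon)^N\le e$.

From now on we condition on $\boldsymbol r$. The responses remain independent. Call $i$ *active* if $r_i=0$ and $i$ has at least two likely intervals. For inactive $i$, the label $c_i$ is constant. Let $n$ be the number of active indices. We may assume $n\ge1$, since otherwise $J_{\boldsymbol r}=1$.

**Replacing responses by tags.** Consider the pairs $(i,j)$ with $i$ active and $I_j$ likely for $i$. Put $(i,j)$ in group $(j,+)$ if $i$ has a likely interval below $I_j$. Otherwise it has one above, and we put it in group $(j,-)$. There are at most $2(k-1)$ nonempty groups.

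Fix a nonempty group $(j,+)$. Let $a$ be the infimum of the response values in $I_j$, which is finite. Define

$$A(\theta)=\int_{I_j}e^{\theta(y-a)}d\nu,\qquad B(\theta)=\int_{I_1\cup\dots\cup I_{j-1}}e^{\theta(y-a)}d\nu.$$

The first integrand is nondecreasing in $\theta$ and the second is nonincreasing. For each member of the group, $A(\theta_i)/B(\theta_i)$ is a ratio of two probabilities that are both at least $\epsilon$. It therefore lies in $[\epsilon,1/\epsilon]$.

List the distinct values of $A(\theta_i)$ in the group as $A_1<\dots<A_m$, attained at scores $t_1<\dots<t_m$. Since $B(t_m)\le B(t_1)$,

$$A_m/A_1\le\epsilon^{-2}. \tag{6}$$

Put $e_s(y)=e^{t_s(y-a)}$ and $\alpha_s=A_s-A_{s-1}$, with $e_0=0$ and $A_0=0$. Then

$$\rho_s(dy)=\alpha_s^{-1}\,(e_s-e_{s-1})(y)\,\mathbf 1_{I_j}(y)\,\nu(dy)$$

is a probability measure. If $A(\theta_i)=A_l$, monotonicity forces $e^{\theta_i(y-a)}=e_l(y)$ almost everywhere on $I_j$. Consequently

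$$P_i(\,\cdot\mid I_j)=\sum_{s\le l}\frac{\alpha_s}{A_l}\,\rho_s.$$

The groups $(j,-)$ are treated in the same way after changing the signs of $y$ and $\theta$.

An active response can now be generated in three steps. Draw $c_i$. Then draw a *tag*, consisting of the group of $(i,c_i)$ and an index $s\le l$ chosen with probability $\alpha_s/A_l$. Finally draw $y_i$ from that group's $\rho_s$.

The last step depends only on the tag. Let $\Xi$ list the $n$ tags in uniformly random order. To generate $\boldsymbol v$, it suffices to draw one value for each tag, draw the inactive responses from their fixed laws, and sort. Thus $\boldsymbol c\to\Xi\to\boldsymbol v$ is a Markov chain, and it remains to bound $J_{\boldsymbol r}(\boldsymbol c;\Xi)$.

**Reducing to a determinant.** Let $q_{ij}$ be the law of the tag of $i$ given $c_i=j$. With sums over active indices, put

$$q=\frac1n\sum_i\mathbb E\,q_{ic_i},\qquad f_i=\frac{q_{ic_i}}{\sqrt q},\qquad G=\frac1n\sum_i\mathbb E\,f_if_i^\top.$$

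We have $\mathbb E[q^{\otimes n}(\Xi)/\Pr(\Xi)]\le1$. Bayes' rule and the Cauchy–Schwarz inequality give

$$J_{\boldsymbol r}(\boldsymbol c;\Xi)^2\le\mathbb E_{\boldsymbol c}\sum_\xi\frac{\Pr(\xi\mid\boldsymbol c)^2}{q^{\otimes n}(\xi)}=\frac1{n!}\,\mathbb E_{\boldsymbol c}\operatorname{per}\big(\langle f_i,f_{i'}\rangle\big).$$

The equality follows by writing $\Pr(\xi\mid\boldsymbol c)$ as an average over $n!$ orders and expanding the square.

For a standard complex Gaussian vector $\omega$, Wick's formula says that this permanent equals $\mathbb E_\omega\prod_i|\langle\omega,f_i\rangle|^2$. The $f_i$ are independent, so the inequality of arithmetic and geometric means gives

$$\mathbb E_{\boldsymbol c}\prod_i|\langle\omega,f_i\rangle|^2\le(\omega^{\mathsf H}G\omega)^n.$$

The matrix $G$ has one diagonal block per group, and each block has the form in Lemma 4. In particular $G\preceq I$. Take $z=N/(N+1)$. Since $t^n/n!\le z^{-n}e^{zt}$ for $t\ge0$, and $z^{-N}\le e$,

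$$J_{\boldsymbol r}(\boldsymbol c;\Xi)^2\le z^{-n}\,\mathbb E_\omega e^{z\,\omega^{\mathsf H}G\omega}\le\frac e{\det(I-zG)}.$$

By Lemma 4 and (6), each block contributes at most $e(N+1)\epsilon^{-2}\le2eN^9$ to the reciprocal determinant. With (5), this yields

$$J(\boldsymbol c;\boldsymbol v)\le e^{3/2}(2eN^9)^{k-1}\le(eN)^{9k}.\qquad\square$$

### 6.2 Error on the Sample

For a partition $\mathcal I$ and a law $M$ on permutations, define the total error

$$D_{\mathcal I}(M)=\sum_{i=1}^N\sum_{I\in\mathcal I}P_i^M(I)\log\frac{P_i^M(I)}{P_i(I)}.$$

**Theorem 3.** *Assume (1), with arbitrary $\nu$, $\boldsymbol u$ and design. For each fixed partition $\mathcal I$ into $k\le N$ intervals,*

$$5\log\mathbb E\,e^{D_{\mathcal I}(M_*)/5}\le21(d+k)\log(eN).$$

*Hence $\mathbb ED_{\mathcal I}(M_*)\le21(d+k)\log(eN)$, and with probability at least $1-\delta$,*

$$D_{\mathcal I}(M_*)\le21(d+k)\log(eN)+5\log(1/\delta).$$

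*Proof.* Let $M$ be any balanced law. Let $Q$ be the law of the interval labels of $(v_{\pi(i)})_i$ when $\pi\sim M$. Let $\Pi$ be the law of $\boldsymbol c$, and $\Pi_{\boldsymbol v}$ its conditional law given $\boldsymbol v$.

The law $\Pi_{\boldsymbol v}$ arises from $M_{\boldsymbol u}$ in the same way that $Q$ arises from $M$. Data processing and Lemma 1 give $\mathrm{KL}(Q\|\Pi_{\boldsymbol v})\le\ell(\boldsymbol u)-H(M)$. Since $\Pi$ is a product measure,

$$D_{\mathcal I}(M)\le\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(Q\|\Pi_{\boldsymbol v})+\mathbb E_Q\log\frac{\Pi_{\boldsymbol v}}\Pi.$$

Apply (2) to $\frac12\log(\Pi_{\boldsymbol v}/\Pi)$ with reference law $\Pi_{\boldsymbol v}$. Writing $j(\boldsymbol v)=\mathbb E_{\Pi_{\boldsymbol v}}\sqrt{\Pi_{\boldsymbol v}/\Pi}$, we obtain

$$D_{\mathcal I}(M)\le3\big(\ell(\boldsymbol u)-H(M)\big)+2\log j(\boldsymbol v). \tag{7}$$

Note that $\mathbb E\,j(\boldsymbol v)=J(\boldsymbol c;\boldsymbol v)$. Take $M=M_*$. Hölder's inequality, Corollary 1 and Theorem 2 give

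$$\mathbb E\,e^{D_{\mathcal I}(M_*)/5}\le\big(\mathbb E\,e^{\ell(\boldsymbol u)-\ell_*}\big)^{3/5}J(\boldsymbol c;\boldsymbol v)^{2/5}\le(eN)^{(21d+18k)/5}.$$

The other two claims follow from Jensen's and Markov's inequalities. □

The exponential moment also lets the fit compete with the best canonical GLM when none is correct.

**Corollary 2.** *Let the $y_i$ be independent with arbitrary laws $Q_i$. For each fixed partition $\mathcal I$ into $k\le N$ intervals,*

$$\mathbb E\sum_i\sum_{I\in\mathcal I}\Big(\sqrt{P_i^{M_*}(I)}-\sqrt{Q_i(I)}\Big)^2\le42(d+k)\log(eN)+12\inf_{\boldsymbol u,\nu}\sum_i\mathrm{KL}(Q_i\|P_i).$$

*Proof.* Fix $\boldsymbol u,\nu$ and put $\kappa=\sum_i\mathrm{KL}(Q_i\|P_i)$. By (2) and Theorem 3, the expectation of $D_{\mathcal I}(M_*)$ under the laws $Q_i$ is at most $21(d+k)\log(eN)+5\kappa$. Squared Hellinger distance is at most KL divergence. The triangle inequality therefore bounds the left side by $2\,\mathbb ED_{\mathcal I}(M_*)+2\kappa$. □

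### 6.3 Error on New Points

**Theorem 4.** *Let $(\boldsymbol x_i,y_i)$ be i.i.d. from model (1), with arbitrary $\nu$, $\boldsymbol u$ and covariate distribution. Let $\hat{\boldsymbol w}$ satisfy $\ell(\hat{\boldsymbol w})\le\ell_*+1/N$. With probability at least $1-\delta$, every nondecreasing $h:\mathbb R\to[0,1]$ satisfies*

$$\mathbb E_{\boldsymbol x}\Big(\int h\,d\hat P_{\boldsymbol x}-\int h\,dP_{\langle\boldsymbol u,\boldsymbol x\rangle}\Big)^2\le C\,\frac{d\log(eN)+\log(1/\delta)}N.$$

*In particular, this bounds the error of the conditional distribution function at every threshold. If $\nu$ is supported on $[0,1]$, it also bounds $\mathbb E_{\boldsymbol x}(\hat g(\boldsymbol x)-g(\langle\boldsymbol u,\boldsymbol x\rangle))^2$.*

*Proof.* Condition on the design and put $\beta=d\log(eN)+\log(1/\delta)$. Let $t_s$ be the $s/N$ quantile of $N^{-1}\sum_iP_i$, for $0<s<N$. Let $\mathcal G$ consist of $\emptyset$, $\mathbb R$ and the half-lines $(-\infty,t_s)$ and $(-\infty,t_s]$.

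Apply Theorem 3 with $k=2$, Pinsker's inequality and a union bound. With probability $1-\delta/2$,

$$\sum_i\big(P_i^{M_*}(E)-P_i(E)\big)^2\le C\beta\qquad\text{for all }E\in\mathcal G. \tag{8}$$

Any lower half-line $E$ satisfies $E^-\subseteq E\subseteq E^+$ for some $E^\pm\in\mathcal G$ with $\sum_iP_i(E^+\setminus E^-)\le1$. The absolute error of observation $i$ at $E$ is at most the larger of its errors at $E^\pm$, plus $P_i(E^+\setminus E^-)$. So (8) extends to all half-lines with a larger constant.

By Lemma 1, $\mathrm{KL}(M_*\|M_{\hat{\boldsymbol w}})\le1/N$. Replacing $P_i^{M_*}$ by $\hat P_i$ thus changes each probability by at most $(2N)^{-1/2}$, and again affects only the constant. Writing $h=\int_0^1\mathbf 1\{h>s\}\,ds$ and using Jensen's inequality, we get

$$\sum_i\Big(\int h\,d\hat P_i-\int h\,dP_i\Big)^2\le C\beta\qquad\text{for all }h.$$

Both integrals in the theorem are monotone functions of linear forms in $\boldsymbol x$, the second after a monotone extension to scores where $\psi$ is infinite. Lemma 3 completes the proof. □

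## 7 Joint Maximum Likelihood

A practical alternative maximizes the likelihood over $\boldsymbol w$ and over measures $\nu=\sum_ae^{b_a}\delta_{v_a}$ [16, 18]. This is the jointly convex problem

$$\inf_{\boldsymbol w,\boldsymbol b}\ \sum_i\Big[\log\sum_ae^{b_a+\langle\boldsymbol w,\boldsymbol x_i\rangle v_a}-\langle\boldsymbol w,\boldsymbol x_i\rangle y_i\Big]-\sum_ab_a. \tag{9}$$

Its dual maximizes $H(S)=-\sum S_{ia}\log S_{ia}$ over doubly stochastic matrices with $\sum_{i,a}S_{ia}v_a\boldsymbol x_i=\sum_iy_i\boldsymbol x_i$. As in Lemma 1, the fitted probabilities along any minimizing sequence converge to the dual optimum $S_*$. Define $D_{\mathcal I}(S_*)$ using the rows of $S_*$ as fitted distributions.

Our bound for this estimator depends on how little the laws $P_i$ overlap, measured by

$$L=\int\max_i\frac{dP_i}{d\nu}\,d\nu\in[1,N].$$

Integrating the positive part of the derivative of the density in $\theta$ gives $L\le1+\frac12\int_{\theta_{\min}}^{\theta_{\max}}\sqrt{g'}\,d\theta$. For responses in $[0,1]$, it follows that $L\le1+\frac12\sqrt{\theta_{\max}-\theta_{\min}}$.

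**Theorem 5.** *Under the assumptions of Theorem 3,*

$$\mathbb ED_{\mathcal I}(S_*)\le C\big[(d+k)\log(eN)+L\log^3(eN)\big].$$

*Proof.* Let $R_{ia}=M_*\{\pi(i)=a\}$ and $W=\sum_{i,a}R_{ia}^2\log(e/R_{ia})$. We first construct a balanced law with marginals $S_*$ and entropy at least $H(M_*)-W$.

The van der Waerden bound implies that

$$\log\operatorname{per}(e^{K_{ia}})\ge\langle K,S\rangle+H(S)-N$$

for every real matrix $K$ and doubly stochastic $S$ [2, Section 3]. By the minimax argument of Lemma 1, the largest entropy of a law with marginals $S$ is $\inf_K[\log\operatorname{per}(e^{K_{ia}})-\langle K,S\rangle]$. Hence some law $M$ with marginals $S_*$ has $H(M)\ge H(S_*)-N$. It is balanced.

To bound $H(M_*)$ from above, we use the sequential comparison of [2]. Give the rows independent uniform priorities and visit them in decreasing order. Let each row $i$ choose an unused column with probability proportional to $R_{ia}$. This defines a subprobability on permutations, so Gibbs' inequality gives

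$$H(M_*)\le H(R)+\sum_i\mathbb E\log\sum_{a\text{ unused when }i\text{ is visited}}R_{ia},$$

where columns are used according to $\pi\sim M_*$. Given $\pi$ and the priority $s$ of row $i$, the inner sum has mean $p+(1-p)s$, with $p=R_{i\pi(i)}$. Moreover,

$$\int_0^1\log\big(p+(1-p)s\big)\,ds\le-1+p\log(e/p).$$

Jensen's inequality now yields $H(M_*)\le H(R)-N+W$. The matrix $R$ is dual feasible, so $H(R)\le H(S_*)$, and $H(M)\ge H(M_*)-W$ follows. Substituting in (7) and using Corollary 1 and Theorem 2,

$$\mathbb ED_{\mathcal I}(S_*)\le21(d+k)\log(eN)+3\,\mathbb EW.$$

It remains to bound $W$. Let $T(p)=\sum_{i,a}R_{ia}\mathbf 1\{R_{ia}>p\}\le N$, so that $W=\int_0^1T(p)\log(1/p)\,dp$.

With tie-breakers, the measure defining $L$ has no atoms. Cut it into a partition $\mathcal I_p$ of $\lceil e^2L/p\rceil$ intervals, each of mass at most $p/e^2$. Write $D_{\mathcal I_p}(M_*)$ as a sum of nonnegative terms $\hat q\log(\hat q/q)-\hat q+q$, where $\hat q$ and $q$ are the fitted and true probabilities. If $\hat q>p$, then $\hat q\ge e^2q$ and the term is at least $\hat q$. Thus $T(p)\le D_{\mathcal I_p}(M_*)$, and Theorem 3 gives

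$$\mathbb ET(p)\le21(d+1+e^2L/p)\log(eN).$$

This bound is trivial if $\mathcal I_p$ has more than $N$ intervals. Integrate it over $p\ge1/N$, and use $T(p)\le N$ for smaller $p$. The result is $\mathbb EW\le C[d\log(eN)+L\log^3(eN)]$. □

The dependence on overlap cannot be removed. The following example embeds the classical matched-pairs bias of logistic regression in a model with two covariates.

**Proposition 1.** *There are models (1) with $d=2$, one for each $N=4m$, for which the average squared error of (9) in estimating $P_i\{y>1/2\}$ converges in probability to a positive constant.*

*Proof.* Use blocks $b=0,\dots,m$. Block $0$ has $2m$ observations and the others have two each. Set $\boldsymbol x_i=(b_i,s_i)$, where $b_i$ is the block and the signs $s_i=\pm1$ are balanced within blocks.

Let $\phi$ be convex, with slope $b$ on $[3b,3b+1]$ and slope $b+\frac12$ on $[3b+1,3b+3]$. Let $\nu$ give mass $e^{-\lambda\phi(y)}$ to each of the points $y=3b$ and $y=3b+1$, and take $\boldsymbol u=(\lambda,\log3)$. For large enough $\lambda$, up to total variation $1/m$, the variables $y_i-3b_i$ are independent Bernoulli with means $\frac12+\frac14s_i$.

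For such data, the rearrangement inequality and the constraint for the first covariate force $S_*$ to be block diagonal. Let $p_\pm$ be the fitted success probabilities in block $0$. Let $p'$ be that of the positive member of a pair with unequal responses. These are well defined by symmetry. The fraction $\rho$ of such pairs tends to $5/8$.

With $H_2$ the binary entropy, the dual maximizes $H_2(p_+)+H_2(p_-)+2\rho H_2(p')$ subject to

$$p_++p_-=1+o_P(1),\qquad p_+-p_-+\rho(2p'-1)=1+o_P(1).$$

By strict concavity, the solution tends to $p_+=1-p_-=p'=21/26$. The true value is $3/4$, so half of the observations have limiting error $3/52$. □

## 8 Lower Bounds

**Optimality:** Take logistic regression with covariates spread evenly over $d\le N$ coordinate vectors. The problem is then to estimate $d$ unrelated Bernoulli means, with minimax squared error of order $d/N$. Next take $\boldsymbol u=0$ and $2\le k\le N$. The problem is then to estimate a law on $k$ points, with minimax squared Hellinger error of order $k/N$. Both bounds are standard consequences of Assouad's lemma [21]. So Theorems 3 and 4 are optimal up to the factor $\log(eN)$.

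The next result shows that the rate does not come from estimating a small class of functions. To estimate the probability of one event at this rate, the actual response values are needed.

**Proposition 2.** *For each $N$ there is a design with $d=1$ and known $u=1$ with the following property. Any estimator of $(P_i\{y>0\})_i$ that sees only the indicators $\mathbf 1\{y_i>0\}$ has expected average squared error at least $N^{-2/3}/C$ for some $\nu$ on $[0,1]$.*

*Proof.* Put $x_i=-\lambda^{N-i-1/2}$ and $\nu=\delta_0+\sum_{j=1}^Na_j\delta_{\lambda^{j-N}}$, with $a_j\ge0$ and $\sum_ja_j\le3$. As $\lambda\to\infty$, the odds of $\{y_i>0\}$ tend to $a_1+\dots+a_i$, uniformly in the $a_j$. The indicators therefore approximate, arbitrarily well in total variation, Bernoulli regression with any nondecreasing means in $[1/4,3/4]$. Assouad's lemma with order $N^{1/3}$ blocks gives the classical lower bound $N^{-2/3}/C$ for that problem. □

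The restriction to scalar responses, which corresponds to separability in [1], is also needed.

**Proposition 3.** *For responses in $\mathbb R^2$ with an unknown base measure, there are known natural parameters for which the minimax average squared error for the means of a $\{0,1\}$-valued coordinate is at least $1/20$, for every $N$.*

*Proof.* Take $\boldsymbol\theta_i=(\lambda i,0)$ and $\nu=\sum_{j=1}^Ne^{-\lambda j^2/2}\,\delta_j\otimes\mathrm{Bernoulli}(p_j)$. As $\lambda\to\infty$, observation $i$ has first coordinate $i$ and a second coordinate with mean $p_i$. Under independent uniform priors on the $p_i$, the limiting Bayes risk is $1/18$. □

## 9 Discussion and Related Work

Two lines of work address an unknown link. The first assumes only a monotone conditional mean. It includes the Isotron and its successors [9, 11, 12] and monotone single index least squares [4]. Its squared error cannot be below order $N^{-2/3}$ in the worst case. The second keeps the exponential family and leaves the base measure free [5, 8, 14, 16, 17, 18]. Our results belong to the second line.

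**Objective:** The conditional likelihood (3) goes back to Kalbfleisch [13]. Liang and Qin [15] and Ning, Zhao and Liu [17] use pairwise versions to infer $\boldsymbol u$ without estimating $\nu$. We use the marginals of the fitted permutation law to estimate the response distributions themselves.

**Assumptions:** Root-$N$ asymptotics for joint estimation in a fixed regular model are known [8, 16], as are efficient estimators of marginal and quantile effects for compactly supported responses [14]. To our knowledge, there was no finite-sample bound at a nearly parametric rate that holds uniformly over base measures, parameters and designs. Proposition 1 shows that joint maximum likelihood does not satisfy such a bound for the conditional distribution function.

**Method:** The passage from a second moment to a permanent, and then to a spectral bound, follows Han and Niles-Weed [7]. Their bounds involve the $\chi^2$ capacity and the diameter of the family, which are uncontrolled here. The new steps in Theorem 2 are the reduction to nested tag distributions and the determinant bound for their averaged second moment matrix. The sum in Corollary 1 is Shtarkov's [19]. Computing maximum entropy laws through approximate counting and the ellipsoid method is studied in [20]. The entropy comparisons in Theorem 5 follow [2].

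**Model Selection:** The method of [1] chooses a penalty and a smoothness class for the link. Cost (3) needs neither, and the partition in Theorem 3 is used only to measure error. None of our proofs relies on the theorems of [1].

## 10 Conclusion

In a canonical GLM with a scalar response, the conditional distribution function can be estimated with mean squared error $O(d\log N/N)$ without knowing the link. The same holds for the mean of a response in $[0,1]$. The estimator minimizes a convex cost, is computable in randomized polynomial time, and needs no regularity conditions. It remains open whether the logarithm is necessary, and whether the same uniform guarantee can be reached in nearly linear time.
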